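\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\ms}{\mu^{*}}
\newcommand{\eps}{\epsilon}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\one}{\mathbf{1}}

\title{The Max $K$-Armed Bandit: Instance-Wise PAC Complexity\\ and a Threshold at Tail Exponent Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Max $K$-Armed Bandit problem an agent samples from several unknown distributions until it holds, with probability $1-\delta$, a reward within $\eps$ of the largest possible one. David and Shimkin bounded the sample complexity when the tails are known to be at least $Ax^\beta$, and asked whether their lower bound holds for $\beta>1$. We determine the optimal sample complexity of every instance within a factor of $12$, for tail bounds of arbitrary shape. It follows that their lower bound holds up to a constant if $\beta<2$ and fails if $\beta\ge2$. We give a single algorithm that attains the optimal leading constant on every instance as $\delta\to0$, and whose overhead at fixed $\delta$ is nearly the smallest possible. The algorithm remains asymptotically optimal when the known tail bound is replaced by a scale-free concavity condition. In that model, if the tail exponent is known and exceeds two, it is as fast to first order in $\eps$ as an agent that knows all the distributions. For exponents below two and small $\delta$ this is impossible.
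\end{abstract}

\section{Introduction}

In pure exploration for stochastic bandits, an agent samples from a set $K$ of arms in order to find the one with the largest mean. The number of samples that this takes at high confidence is known for each individual instance \cite{KCG,GK}.

We study the corresponding question for the Max $K$-Armed Bandit (Max-Bandit). Here the agent keeps only its largest sample. In the PAC formulation this sample must be $\eps$-close to the largest attainable reward with probability above $1-\delta$. The agent therefore has two tasks. It must find a good reward, and it must certify that no arm can produce a much better one.

The model is due to Cicirello and Smith \cite{CS}, and the first PAC guarantees were parametric \cite{SS}. Most later work concerns the expected maximum at a given horizon \cite{CV,Achab,Baudry}, where no policy can compete with the best arm without assumptions \cite{NLB}. The closest work to ours is that of David and Shimkin \cite{DS}. They assume that each arm falls within $x$ of its own maximum with probability at least $Ax^\beta$ for $x\le\eps_0$, with $A,\beta,\eps_0$ known. Let $\Delta_k$ be the gap between the maximum of arm $k$ and the overall maximum. Up to a logarithmic factor, their algorithm takes
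\begin{equation}\label{eq:DS}
\sum_{k\in K}\frac{\ln(1/\delta)}{A\min(\eps_0,\eps+\Delta_k)^\beta}
\end{equation}
samples. For $\beta\le1$ they prove a lower bound of this order on every instance, with one optimal arm left out of the sum. They ask whether it holds for $\beta>1$, and whether the known tail bound can be relaxed. The sequel \cite{DS2} covers concave tail bounds and again leaves the non-concave case open. Large exponents are the usual case in applications to random search, where $\beta$ grows with the dimension.

We answer both questions. In general the complexity is not a function of the gaps. Ordinary samples, far below the maximum, can carry most of the evidence about where the maximum is. Our results are as follows.
\begin{itemize}
\item For any tail bound and any instance, the optimal sample complexity is within a factor of $12$ of an explicit sum of a search cost and a certification cost (Theorem~\ref{thm:char}).
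\item One index algorithm attains the optimal leading constant on all instances as $\delta\to0$ (Theorem~\ref{thm:alg}, Corollary~\ref{cor}). At fixed $\delta$ it loses a factor of order $|K|$ plus a logarithm, and this loss is nearly unavoidable (Theorem~\ref{thm:price}).
\item The lower bound \eqref{eq:DS} holds up to a constant exactly when $\beta<2$. For $\beta>2$ there are instances with arbitrary gaps whose complexity has order $\eps^{-\beta}+\ln(1/\delta)\sum_k\min(\eps_0,\eps+\Delta_k)^{-2}$ (Theorem~\ref{thm:beta}).
\item A concavity condition can replace the known tail bound, so that neither $A$ nor $\eps_0$ is needed. The same threshold then decides whether certification is asymptotically free (Theorem~\ref{thm:free}).
\end{itemize}

Several ingredients come from earlier work. The change of measure is standard \cite{KCG}, and indices built from a minimal divergence appear in \cite{BK,AJK}. The role of exponent two is classical in the asymptotic estimation of an endpoint \cite{Hall,Smith}, and asymptotic confidence intervals for an optimum go back to \cite{deHaan}. Those results assume an expansion of the tail, whereas our algorithms must be correct, in finite samples, on a whole nonparametric class. Our test statistics are likelihood ratios from order-restricted inference \cite{RWD}. We control them through the Sparre Andersen--Spitzer description of convex minorants \cite{AP}, an approach used for limit theorems in \cite{GP}. Recent work on betting with monotone functions and on sequential tests of stochastic dominance includes \cite{HWR,ACST}. Theorem~\ref{thm:price} adapts the moment-matching method of \cite{JN,BCG}.

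Section~\ref{sec:model} defines the model. Section~\ref{sec:lower} gives the lower bound and shows that it is tight, and Section~\ref{sec:alg} presents the algorithm. Section~\ref{sec:comp} compares these results with \eqref{eq:DS}, Section~\ref{sec:free} treats unknown tails, and Section~\ref{sec:conc} concludes. The remaining proofs are in the appendices.

\section{Model Definition}\label{sec:model}

Each arm $k$ in the finite set $K$ yields i.i.d.\ rewards with law $\nu_k$ and CDF $F_k$. Its maximal reward $\ms_k=\inf\{x:F_k(x)=1\}$ is finite. With $X_k\sim\nu_k$, let
\[
\ms=\max_k\ms_k,\qquad \Delta_k=\ms-\ms_k,\qquad G_k(x)=P(X_k>\ms_k-x),\qquad p_k(v)=P(X_k\ge v).
\]
We work under one of two assumptions, and call a law or an instance \emph{admissible} if it satisfies the one in force.

\begin{assumption}[Known tail bound]\label{a1}
$G_k\ge G_*$ for every $k$, where $G_*:\mathbb R\to[0,\frac12]$ is a known continuous nondecreasing function that is zero on $(-\infty,0]$ and positive on $(0,\infty)$.
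\end{assumption}

The model of \cite{DS} is the \emph{power bound} $G_*(x)=A\min(x,\eps_0)^\beta$ for $x\ge0$, and we then write $g_0=A\eps_0^\beta$. The lower bound in \cite{DS} assumes $g_0\le\frac14$.

\begin{assumption}[Known concavity exponent]\label{a2}
For a known $\beta>0$ and every $k$, the CDF $F_k$ is continuous and $(1-F_k)^{1/\beta}$ is concave on $(-\infty,\ms_k]$.
\end{assumption}

Assumption~\ref{a2} is invariant under shifting and rescaling each arm, so it gives no lower bound on $G_k(\eps)$. By the Brunn--Minkowski inequality it holds with $\beta=d$ if an arm evaluates a concave function at a uniform point of a convex body in $\mathbb R^d$, and the maximizers have volume zero.

An algorithm chooses arms adaptively, possibly at random. It stops after an almost surely finite number $T$ of samples and returns the largest observed reward $V$. It is \emph{$(\eps,\delta)$-correct} if $P(V>\ms-\eps)>1-\delta$ on every admissible instance. The \emph{instance complexity} $T^*$ is the infimum of $E[T]$ on the given instance over all $(\eps,\delta)$-correct algorithms. Thus $T^*$ is the best possible lower bound for that instance.

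We next define the \emph{information rate} $I_k(m)$ for $m>\ms_k$. It measures the evidence per sample that arm $k$ cannot reach the level $m$. Put
\[
\psi(y)=y\ln y-y+1,\qquad \phi(y)=\psi(y)/y,
\]
and let $\eta\in(0,\frac12]$ be a truncation parameter. Under Assumption~\ref{a1}, let $\FF$ be the set of nondecreasing $f:[0,1]\to[0,2]$ with $\int_0^1f\le1$, and set
\begin{equation}\label{eq:I1}
I_k(m)=I_k^\eta(m)=\sup_{f\in\FF}E\ln f\big(G_*(m-X_k)\big).
\end{equation}
Under Assumption~\ref{a2}, let $h_k=F_k'/(1-F_k)$ be the hazard rate, using right derivatives, and set
\begin{equation}\label{eq:I2}
\lambda(x)=\max\Big(1,\frac{(m-x)h_k(x)}{\beta}\Big),\quad I_k(m)=E\phi(\lambda(X_k)),\quad I_k^\eta(m)=E\phi\big(\min(\lambda(X_k),1/\eta)\big).
\end{equation}
In both cases $I_k^\eta$ is nondecreasing in $m$, is at most $\ln(1/\eta)$, and increases to $I_k$ as $\eta\downarrow0$. We use $1/\infty=0$.

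\begin{lemma}\label{lem:rate}
Let $m=\ms_k+x$ with $x>0$. There is an admissible law $\nu_k^m$ with maximal reward $m$ and $\KL(\nu_k,\nu_k^m)=I_k(m)$. The function $I_k$ is left-continuous. Moreover:
\begin{enumerate}
\item[(a)] Under Assumption~\ref{a1}, the supremum in \eqref{eq:I1} is attained by the right derivative $f$ of the greatest convex minorant of $D(t)=P(G_*(m-X_k)<t)$ on $[0,1]$, and $I_k(m)=\int_0^1\psi(f)\ge G_*(x)$.
\item[(b)] Under Assumption~\ref{a2}, $I_k^\eta(m)\ge\phi(2)4^{-\beta}G_k(x)$.
\end{enumerate}
\end{lemma}

The proof is in Appendix A. We also use the following fact under Assumption~\ref{a1}:
\begin{equation}\label{eq:dom}
\text{if }\ms_k\ge m,\text{ then }P\big(G_*(m-X_k)\le t\big)\ge t\text{ for all }t\in[0,1].
\end{equation}
This is trivial for $t\ge\sup G_*$. Otherwise $t=G_*(x)$ for some $x$, and the event contains $\{X_k>\ms_k-x\}$. In particular, $Ef(G_*(m-X_k))\le1$ for such an arm and every $f\in\FF$.

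\section{A Tight Lower Bound}\label{sec:lower}

\begin{theorem}\label{thm:char}
(a) Under either assumption, every $(\eps,\delta)$-correct algorithm satisfies
\[
E[T]\ge\sum_{k\in K}\frac{\ln(1/\delta)}{I_k(\ms+\eps)}.
\]
(b) Under Assumption~\ref{a1}, for every instance, every $\eps>0$ and every $\delta\le\frac1{16}$,
\[
\frac{\mathcal C}{6}\le T^*\le2\,\mathcal C,\qquad
\mathcal C=\inf_{\ms-\eps<v\le\ms}\Big\{\frac1{\max_kp_k(v)}+\sum_{k\in K}\frac{\ln(1/\delta)}{I_k(v+\eps)}\Big\}.
\]
\end{theorem}

The first term of $\mathcal C$ is the cost of finding a reward of at least $v$. The second is the cost of certifying that no arm reaches $v+\eps$. Raising $v$ makes the first task harder and the second easier.

\begin{proof}
Let $T_k$ count the samples from arm $k$, and fix $v\in(\ms-\eps,\ms]$. If $\nu_k$ is replaced by $\nu_k^{v+\eps}$, the event $\{V\le v\}$ becomes an error, so its probability $\delta'$ is below $\delta$. The chain rule and data processing for relative entropy (see \cite{KCG}) give
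\begin{equation}\label{eq:com}
E[T_k]\,I_k(v+\eps)\ge\mathrm{kl}\big(P(V\le v),\delta'\big),
\end{equation}
where $\mathrm{kl}$ is the Bernoulli divergence. For $v=\ms$ the right side is $\ln(1/\delta')$, which proves (a).

For the lower bound in (b), let $v$ be a median of $V$. By correctness $v\in(\ms-\eps,\ms]$. The right side of \eqref{eq:com} is at least $\frac12\ln(1/\delta)-\ln2\ge\frac14\ln(1/\delta)$. Also $\frac12\le P(V\ge v)\le E[T]\max_kp_k(v)$. Hence $\mathcal C\le2E[T]+4E[T]$.

For the upper bound, fix the instance and $v$ with $\max_kp_k(v)>0$. Let $f_k$ attain \eqref{eq:I1} at $m=v+\eps$. Sample the arm that maximizes $p_k(v)$ until a reward of at least $v$ appears. Then, for each $k$ in turn, draw fresh samples from arm $k$ until the product of the values $f_k(G_*(m-X))$ reaches $2/\delta$, and stop. If this has not ended within $\tau$ samples, draw instead $\lceil\ln(2/\delta)/G_*(\eps)\rceil$ fresh samples from every arm and stop.

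This algorithm is correct on every admissible instance. A normal ending can be an error only if the best arm has maximum at least $m$. Its product is then a nonnegative supermartingale by \eqref{eq:dom}, and reaches $2/\delta$ with probability at most $\delta/2$. The fallback errs with probability less than $\delta/2$.

On the fixed instance, the logarithm of the $k$th product has increments with mean $I_k(m)$ that are at most $\ln2$. By Wald's identity it takes at most $\ln(4/\delta)/I_k(m)$ samples in expectation. For large $\tau$ the fallback adds at most $1$ to $E[T]$. Since $\ln(4/\delta)\le2\ln(1/\delta)$ and $1\le1/\max_kp_k(v)$, the bound follows.
\end{proof}

\section{Algorithm}\label{sec:alg}

The algorithm in the last proof is always correct, but it is designed to be fast on one instance. We now give an algorithm that is told only the assumption.

\subsection{Maximal Likelihood Ratio}

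For an arm with observed rewards $X_{(1)}\ge\dots\ge X_{(n)}$ we define a statistic $\Lambda(m)$. Under Assumption~\ref{a1},
\[
\Lambda(m)=\sup_{f\in\FF}\sum_{i=1}^n\ln f\big(G_*(m-X_{(i)})\big).
\]
Under Assumption~\ref{a2}, $\Lambda(m)=0$ for $m\le X_{(1)}$, and otherwise
\[
\Lambda(m)=\sup_{\lambda_1\ge\dots\ge\lambda_{n-1}\ge1}\ \sum_{i=1}^{n-1}\big(\ln\lambda_i-(\lambda_i-1)w_i\big),\qquad w_i=i\beta\ln\frac{m-X_{(i+1)}}{m-X_{(i)}}.
\]
Both are isotonic regression problems. The index of an arm is the lowest level that its statistic rules out. Algorithm~\ref{alg} usually samples the arm with the largest index, as Max-CB does in \cite{DS}. With probability $\eta$ it samples a random arm, which is the unified arm of \cite{DS}.

\begin{algorithm}[ht]
\caption{Maximal Likelihood Ratio (Max-LR) Algorithm}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $G_*$ or $\beta$, and $\eps>0$, $\delta\in(0,1)$, $\eta\in(0,\frac12]$. Let $z_t=\big(\sqrt{\ln(2t^3/\delta)}+\sqrt{3+2\ln t}\big)^2$.
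\STATE Sample each arm once and set $t=|K|$.
\STATE For each arm compute $Y_k=\inf\{m:\Lambda_k(m)\ge z_t\}$, with $\inf\emptyset=\infty$. Choose $\hat k\in\arg\max_kY_k$.
\STATE Let $V$ be the largest reward so far. If $Y_{\hat k}\le V+\eps$, stop and return $V$.
\STATE With probability $1-\eta$ sample arm $\hat k$, and otherwise a uniformly random arm. Increase $t$ by one and go to step 3.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
Under either assumption, Max-LR is $(\eps,\delta)$-correct. Take any $v\in(\ms-\eps,\ms]$ and any set $K_0\subseteq K$ that contains all optimal arms, and let
\[
p=\frac{\eta}{|K|}\sum_{k\in K}p_k(v)+(1-\eta)\min_{k\in K_0}p_k(v),\qquad
H=\sum_{k\in K_0}\frac1{I_k^\eta(v+\eps)}+\sum_{k\notin K_0}\frac1{I_k^\eta(\ms)}.
\]
Then, with $\gamma_\eta=(1+\eta)(1-\eta)^{-3}\eta^{-\eta}$,
\[
E[T]\le\gamma_\eta\left(\frac1p+|K|+1+H\Big(\ln\frac1\delta+\frac6\eta\ln\frac{51H}{\eta^2}\Big)\right).
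\]
\end{theorem}

The algorithm does not know $v$ or $K_0$, so the bound holds for the best choice of both. Note that $\gamma_\eta\to1$ as $\eta\to0$. In the next corollary $C$ is a universal constant.

\begin{corollary}\label{cor}
(a) Under either assumption, with $\eta=\min(\frac12,(\ln\frac1\delta)^{-1/2})$, every instance satisfies
\[
\lim_{\delta\to0}\frac{E[T]}{\ln(1/\delta)}=\lim_{\delta\to0}\frac{T^*}{\ln(1/\delta)}=\sum_{k\in K}\frac1{I_k(\ms+\eps)}.
\]
(b) Under Assumption~\ref{a1}, with $\eta=\frac12$ and $\delta\le\frac1{16}$, we have $E[T]\le C(|K|+\ln T^*)\,T^*$.

\noindent(c) Under either assumption, with $\eta=\frac12$ and $H_0=\sum_k1/I_k^{1/2}\big(\ms_k+\frac{\eps+\Delta_k}4\big)$,
\[
E[T]\le C\Big(\max_{k:\Delta_k\le\eps/2}\frac1{G_k(\eps/4)}+H_0\ln\frac{2H_0}{\delta}\Big).
\]
\end{corollary}

\begin{proof}
For (a), take $K_0=K$ and $v<\ms$. Theorem~\ref{thm:alg} bounds the upper limit by $\sum_k1/I_k(v+\eps)$. Let $v\uparrow\ms$, and use left-continuity and Theorem~\ref{thm:char}(a). For (b), take $K_0=K$ and a nearly optimal $v$ in Theorem~\ref{thm:char}(b), and note that $p\ge\max_kp_k(v)/(2|K|)$. For (c), take $K_0=\{k:\Delta_k\le\eps/2\}$ and $v=\ms-3\eps/4$. Then $p_k(v)\ge G_k(\eps/4)$ on $K_0$, and $|K|\le H\le H_0$.
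\end{proof}

Theorem~\ref{thm:alg} rests on two lemmas, proved in Appendix B. Write $\Lambda_{k,n}$ for the statistic of the first $n$ rewards of arm $k$. The first lemma shows that maximizing over an infinite-dimensional class costs only a logarithm. The second shows that the statistic grows at nearly the information rate.

\begin{lemma}\label{lem:null}
Almost surely $\Lambda_{k,n}(m)$ is continuous and nondecreasing in $m$, and vanishes for sufficiently negative $m$. For all $y>0$,
\[
P\Big(\Lambda_{k,n}(\ms_k)\ge\big(\sqrt y+\sqrt{3+2\ln n}\big)^2\Big)\le e^{-y}.
\]
\end{lemma}

\begin{lemma}\label{lem:growth}
For $m>\ms_k$ there is a random variable $R_k\ge0$ with $E[R_k]\le2/\eta$ such that
\[
\Lambda_{k,n}(m)\ge n(1-\eta)\eta^\eta I_k^\eta(m)-R_k\qquad\text{for all }n\ge1.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
By Lemma~\ref{lem:null}, $Y_k\le m$ if and only if $\Lambda_k(m)\ge z_t$. Fix an optimal arm $k^*$, and call round $t$ \emph{faulty} if $Y_{k^*}\le\ms$. A union bound over $n\le t$ shows that this has probability at most $\delta/(2t^2)$. The expected number of faulty rounds is thus less than $\delta$. If the algorithm stops with $V\le\ms-\eps$, its last round is faulty. This proves correctness, once we know that $T$ is finite.

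Let $m_k=v+\eps$ for $k\in K_0$ and $m_k=\ms$ otherwise, so that $m_k>\ms_k$. Fix $\tau\ge|K|$, and put $T'=\min(T,\tau)$ and $N=E[T']$. We divide the non-faulty rounds $t<T'$ into two kinds.

\emph{Rounds with $Y_{\hat k}\le m_{\hat k}$.} Here $\ms<Y_{k^*}\le m_{\hat k}$, so $\hat k\in K_0$. Since the algorithm did not stop, $V+\eps<Y_{\hat k}\le v+\eps$, that is, $V<v$. The next reward is at least $v$ with conditional probability at least $p$, and after such a reward no round of this kind can occur. Their expected number is at most $1/p$.

\emph{Rounds with $Y_{\hat k}>m_{\hat k}$.} Step 5 takes its first option in such a round with probability $1-\eta$. Suppose it does, that $\hat k=k$, and that arm $k$ has $n$ samples. Lemma~\ref{lem:growth} gives $n(1-\eta)\eta^\eta I_k^\eta(m_k)<z_{T'}+R_k$, and each pair $(k,n)$ occurs at most once. The expected number of rounds of this kind is therefore at most $cH(E[z_{T'}]+2/\eta)$, where $c=(1-\eta)^{-2}\eta^{-\eta}\le6$.

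The inequality $(\sqrt y+\sqrt b)^2\le(1+\eta)y+(1+1/\eta)b$ gives $z_t\le(1+\eta)\ln\frac1\delta+\frac6\eta(1+\ln t)$. By Jensen's inequality,
\[
N\le|K|+1+\frac1p+cH\Big((1+\eta)\ln\frac1\delta+\frac6\eta(1+\ln N)+\frac2\eta\Big).
\]
Apply $a(1+\ln N)\le\eta N+a\ln(a/\eta)$ with $a=6cH/\eta$, and use $36e^{1/3}\le51$. This gives
\[
(1-\eta)N\le|K|+1+\frac1p+cH\Big((1+\eta)\ln\frac1\delta+\frac6\eta\ln\frac{51H}{\eta^2}\Big).
\]
The last logarithm is positive because $H\ge\eta$. Letting $\tau\to\infty$ proves the bound. It is finite for $v<\ms$, by Lemma~\ref{lem:rate}.
\end{proof}

\subsection{The Cost of Not Knowing the Instance}

For a power bound, $T^*\le|K|\lceil\ln(1/\delta)/G_*(\eps)\rceil$. At fixed $\delta$ the factor in Corollary~\ref{cor}(b) is therefore $O(|K|+\ln\frac1\eps)$. Both terms are essentially necessary.

\begin{theorem}\label{thm:price}
Fix a power bound with $\beta>2$, and fix $\delta\le\frac1{16}$ and $\alpha<1$. There is $c>0$ such that, for all small $\eps$ and all $2\le|K|\le\eps^{2-\beta}$, every $(\eps,\delta)$-correct algorithm has an admissible instance on which
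\[
E[T]\ge c\Big(|K|+\big(\ln\tfrac1\eps\big)^\alpha\Big)T^*.
\]
\end{theorem}

A doubly logarithmic gap, which \cite{DS} anticipated for an elimination algorithm when $\beta\le1$, is thus impossible for $\beta>2$, even with two arms. The proof, in Appendix C, spreads the evidence over about $\ln(1/\eps)$ scales of the tail. An agent can use that evidence only if it knows which scales carry it.

\section{Comparison with the Gap-Dependent Bound}\label{sec:comp}

Consider a power bound with $\beta>1$. Call an arm \emph{extremal} if its reward is $\ms_k-Z$, where $P(Z<z)=Az^\beta$ for $0\le z\le\eps_0$ and the remaining mass is at $Z=\eps_0$. Let $J(x)$ be the information rate of such an arm at level $\ms_k+x$. For $0<\beta<2$ define
\[
\kappa_\beta=\Gamma(\beta)\Gamma(2-\beta).
\]

\begin{theorem}\label{thm:beta}
Every admissible arm satisfies $I_k(\ms_k+x)\le J(x)$. Moreover:
\begin{enumerate}
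\item[(a)] If $1<\beta<2$, then $J(x)\sim\kappa_\beta Ax^\beta$ as $x\to0$, and on every instance
\[
T^*\ge\frac1{\kappa_\beta+2}\sum_{k\in K}\frac{\ln(1/\delta)}{A\min(\eps_0,\eps+\Delta_k)^\beta}.
\]
\item[(b)] If $\beta=2$, then $J(x)\sim Ax^2\ln(1/x)$ as $x\to0$. If $\beta>2$, then $J(x)\asymp\min(x,\eps_0)^2$. In both cases the inequality in (a) fails for every positive constant, even if one optimal arm is left out of the sum.
\item[(c)] If $\beta>2$, all arms are extremal, $\eps<\eps_0$ and $\delta\le\frac1{16}$, then
\[
T^*\asymp\frac1{\eps^\beta}+\sum_{k\in K}\frac{\ln(1/\delta)}{\min(\eps_0,\eps+\Delta_k)^2}.
\]
\end{enumerate}
The constants in $\asymp$ depend only on $A,\beta,\eps_0$.
\end{theorem}

In (c), the cost $\eps^{-\beta}$ is paid once, whatever the number of arms and the confidence. The other term has the form familiar from the identification of a best mean. By Corollary~\ref{cor}(c), Max-LR attains (c) with a logarithmic loss in the second term only.

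\begin{example}
Take identical extremal arms with $\beta=4$. The bound \eqref{eq:DS} and the unified-arm algorithm of \cite{DS} both have order $|K|\eps^{-4}\ln(1/\delta)$. Max-LR takes $O\big(\eps^{-4}+|K|\eps^{-2}\ln\frac{|K|}{\eps\delta}\big)$ samples for small $\eps$.
\end{example}

\begin{proof}[Proof of Theorem~\ref{thm:beta}]
For an admissible arm, $\min(\ms_k-X_k,\eps_0)$ is stochastically smaller than $Z$. Since $G_*$ is constant beyond $\eps_0$, \eqref{eq:I1} gives $I_k(\ms_k+x)\le J(x)$.

We compute $J$ by Lemma~\ref{lem:rate}(a). For $x\ge\eps_0$ we get $J(x)=-\ln(1-g_0)\le2g_0$. For $x<\eps_0$ we have $D(Ay^\beta)=A(y-x)_+^\beta$ when $y\le\eps_0$, and $D=1$ beyond $g_0$. On $[0,g_0]$ this function is convex, with slope $(1-x/y)_+^{\beta-1}<1$. Its minorant follows it up to $g_0$ and then continues linearly to $(1,1)$. The final slope is $1+s/(1-g_0)$, where $s=g_0-A(\eps_0-x)^\beta\le\beta g_0x/\eps_0$. Since $\psi(1+w)\le w^2/2$ for $w\ge0$,
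\begin{equation}\label{eq:J}
0\le J(x)-Ax^\beta\,\Phi(\eps_0/x)\le\Big(\frac{\beta g_0x}{\eps_0}\Big)^2,\qquad
\Phi(R)=1+\beta\int_1^R\psi\big((1-\tfrac1y)^{\beta-1}\big)y^{\beta-1}dy.
\end{equation}
The integrand is asymptotic to $\frac12(\beta-1)^2y^{\beta-3}$. Hence $\Phi(R)\sim\ln R$ for $\beta=2$, and $\Phi(R)\asymp R^{\beta-2}$ on $[1,\infty)$ for $\beta>2$. This gives the estimates of $J$ in (b).

For $1<\beta<2$, expanding $\psi$ and integrating the logarithmic term by parts yields
\[
\Phi(R)=R^\beta-(R-1)^\beta+(\beta-1)(R-1)^\beta\ln(1-\tfrac1R)-(R-1)^{\beta-1}+(\beta-1)\int_1^R\frac{(y-1)^{\beta-2}}{y}dy.
\]
The terms before the integral sum to $O(R^{\beta-2})$. So $\Phi$ increases to $(\beta-1)\Gamma(\beta-1)\Gamma(2-\beta)=\kappa_\beta$. The error term in \eqref{eq:J} is at most $2g_0(x/\eps_0)^2\le2Ax^\beta$, and is $o(x^\beta)$. Thus $J(x)\sim\kappa_\beta Ax^\beta$ and $J\le(\kappa_\beta+2)G_*$, and Theorem~\ref{thm:char}(a) gives (a).

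If all arms are extremal and $\eps<\eps_0$, monotonicity in $v$ and the choice $v=\ms-\eps/2$ give
\[
\frac1{G_*(\eps)}+\sum_k\frac{\ln(1/\delta)}{J(\eps+\Delta_k)}\le\mathcal C\le\frac1{G_*(\eps/2)}+\sum_k\frac{\ln(1/\delta)}{J(\eps/2+\Delta_k)}.
\]
This proves (c). Finally, for $\beta\ge2$ take at least two extremal arms with zero gaps. Since $J(x)/G_*(x)\to\infty$, the right side is $o(\ln(1/\delta)/G_*(\eps))$ as $\eps,\delta\to0$. This completes (b).
\end{proof}

\section{Unknown Tails}\label{sec:free}

Under Assumption~\ref{a2} the agent has no prior bound on how rare the good rewards are. Corollary~\ref{cor}(a) already gives the exact complexity as $\delta\to0$. We now consider fixed $\delta$.

\begin{theorem}\label{thm:free}
Let Assumption~\ref{a2} hold.
\begin{enumerate}
\item[(a)] Let $H_G=\sum_k1/G_k(\eps+\Delta_k)$. Max-LR with $\eta=\frac12$ satisfies $E[T]\le C_\beta H_G\ln(2H_G/\delta)$, where $C_\beta$ depends only on $\beta$.
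\item[(b)] Fix $\delta$ and an instance with a unique optimal arm $k^*$, such that $G_{k^*}(x)=cx^\beta(1+O(x^\rho))$ as $x\to0$ for some unknown $c,\rho>0$. Let $\eps\to0$. If $\beta>2$, then Max-LR with $\eta=1/\ln(1/\eps)$ satisfies
\[
E[T]\le\frac{1+o(1)}{G_{k^*}(\eps)}.
\]
If $\beta<2$, then every $(\eps,\delta)$-correct algorithm satisfies
\[
E[T]\ge\frac{\ln(1/\delta)}{\kappa_\beta}\cdot\frac{1-o(1)}{G_{k^*}(\eps)}.
\]
\end{enumerate}
\end{theorem}

Part (a) has the form of the guarantee in \cite{DS,DS2}, with the true tail of each arm in place of a known bound. In part (b), $1/G_{k^*}(\eps)$ is the mean time until an agent that knows all the distributions first sees an $\eps$-optimal reward. For small $\eps$, no correct algorithm can take less than $1-\delta$ times this. When $\beta>2$, therefore, selecting the arm and deciding when to stop cost nothing to first order.

\begin{example}
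Let each arm evaluate an unknown nonconstant affine function at a uniform point of an unknown $d$-dimensional polytope, and suppose the overall maximizer is unique. Then $\beta=d$ and $G_{k^*}(x)=cx^d$ for small $x$. Certification is asymptotically free for every $d\ge3$.
\end{example}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
Concavity gives $G_k(tx)\ge t^\beta G_k(x)$ for $0<t\le1$. Part (a) then follows from Corollary~\ref{cor}(c) and Lemma~\ref{lem:rate}(b).

For (b), let $g(z)=G_{k^*}(z)^{1/\beta}$. This function is concave with $g(0)=0$; let $g'$ be its left derivative. At level $m=\ms+y$, the function in \eqref{eq:I2} is
\[
\lambda(\ms-z)=\max\big(1,(z+y)g'(z)/g(z)\big).
\]
Suppose $\beta>2$. From $g'(z)\ge(g(2z)-g(z))/z$ we get $g(z)/g'(z)\le z+Bz^{1+\rho}$ for some $B>0$ and all small $z$. Let $y$ be small and $z_0=(y/2B)^{1/(1+\rho)}$. For $z\le z_0$,
\[
\lambda(\ms-z)\ge\frac{z+y}{z+y/2}\ge1+\frac{y}{2z_0+y}.
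\]
As $y/z_0\to0$ and $\phi(1+w)\sim w^2/2$, we obtain, uniformly in $\eta$,
\[
I_{k^*}^\eta(\ms+y)\ge G_{k^*}(z_0)\,\phi\Big(1+\frac y{2z_0+y}\Big)\ge c'y^{\beta'},\qquad\beta'=\frac{\beta+2\rho}{1+\rho}<\beta.
\]
Apply Theorem~\ref{thm:alg} with $K_0=\{k^*\}$ and $v=\ms-(1-\eta)\eps$. Then $p\ge(1-o(1))G_{k^*}(\eps)$ and $H=O((\eta\eps)^{-\beta'})$. All terms other than $1/p$ are $o(\eps^{-\beta})$.

Suppose $\beta<2$. Concavity gives $\lambda(\ms-z)\le1+y/z$ and $G_{k^*}(z)\le cz^\beta$ for all $z>0$. Since $\frac{d}{dw}\phi(1+w)=w/(1+w)^2$,
\[
I_{k^*}(\ms+\eps)\le\int_0^\infty G_{k^*}(\eps/w)\frac{w\,dw}{(1+w)^2}\le c\eps^\beta\int_0^\infty\frac{w^{1-\beta}\,dw}{(1+w)^2}=\kappa_\beta c\eps^\beta.
\]
Theorem~\ref{thm:char}(a) completes the proof.
\end{proof}

\section{Conclusion}\label{sec:conc}

The PAC complexity of a Max-Bandit instance splits into a search cost and a certification cost. Below tail exponent two, certifying that an arm cannot reach a level costs about as much as waiting for a reward near that level. Above two, the bulk of the sample can do this polynomially faster, even when the scale of the tails is unknown.

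Some questions remain. Theorem~\ref{thm:price} leaves a factor $(\ln\frac1\eps)^{o(1)}$ undetermined. Theorem~\ref{thm:free}(b) does not cover $\beta=2$, and we have no analogue of Theorem~\ref{thm:char}(b) under Assumption~\ref{a2}.

\begin{thebibliography}{99}\small
\bibitem{KCG} E. Kaufmann, O. Capp\'e and A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. \emph{JMLR} 17, 2016.
\bibitem{GK} A. Garivier and E. Kaufmann. Optimal best arm identification with fixed confidence. \emph{COLT}, 2016.
\bibitem{CS} V. Cicirello and S. Smith. The max $k$-armed bandit: A new model of exploration applied to search heuristic selection. \emph{AAAI}, 2005.
\bibitem{SS} M. Streeter and S. Smith. An asymptotically optimal algorithm for the max $k$-armed bandit problem. \emph{AAAI}, 2006.
\bibitem{CV} A. Carpentier and M. Valko. Extreme bandits. \emph{NIPS}, 2014.
\bibitem{Achab} M. Achab, S. Cl\'emen\c{c}on, A. Garivier, A. Sabourin and C. Vernade. Max $K$-armed bandit: On the ExtremeHunter algorithm and beyond. arXiv:1707.08820, 2017.
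\bibitem{Baudry} D. Baudry, Y. Russac and E. Kaufmann. Efficient algorithms for extreme bandits. \emph{AISTATS}, 2022.
\bibitem{NLB} R. Nishihara, D. Lopez-Paz and L. Bottou. No regret bound for extreme bandits. \emph{AISTATS}, 2016.
\bibitem{DS} Y. David and N. Shimkin. The max $K$-armed bandit: A PAC lower bound and tighter algorithms. arXiv:1508.05608, 2015.
\bibitem{DS2} Y. David and N. Shimkin. The max $K$-armed bandit: PAC lower bounds and efficient algorithms. arXiv:1512.07650, 2015. Conference version in \emph{ICML}, 2016.
\bibitem{BK} A. Burnetas and M. Katehakis. Optimal adaptive policies for sequential allocation problems. \emph{Adv. Appl. Math.} 17, 1996.
\bibitem{AJK} S. Agrawal, S. Juneja and W. Koolen. Regret minimization in heavy-tailed bandits. \emph{COLT}, 2021.
\bibitem{Hall} P. Hall. On estimating the endpoint of a distribution. \emph{Ann. Statist.} 10, 1982.
\bibitem{Smith} R. L. Smith. Maximum likelihood estimation in a class of nonregular cases. \emph{Biometrika} 72, 1985.
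\bibitem{deHaan} L. de Haan. Estimation of the minimum of a function using order statistics. \emph{JASA} 76, 1981.
\bibitem{RWD} T. Robertson, F. Wright and R. Dykstra. \emph{Order Restricted Statistical Inference}. Wiley, 1988.
\bibitem{AP} J. Abramson and J. Pitman. Concave majorants of random walks and related Poisson processes. arXiv:1011.3262.
\bibitem{GP} P. Groeneboom and R. Pyke. Asymptotic normality of statistics based on the convex minorants of empirical distribution functions. \emph{Ann. Probab.} 11, 1983.
\bibitem{HWR} R. Hore, R. Wang and A. Ramdas. Online monotone density estimation and log-optimal calibration. arXiv:2602.08927, 2026.
\bibitem{ACST} S. Arnold, Y. J. Choe, M. Scarsini and I. Tsetlin. Betting on bets: Anytime-valid tests for stochastic dominance. arXiv:2604.21851, 2026.
\bibitem{JN} A. Juditsky and A. Nemirovski. On nonparametric tests of positivity/monotonicity/convexity. \emph{Ann. Statist.} 30, 2002.
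\bibitem{BCG} G. Blanchard, A. Carpentier and M. Gutzeit. Minimax Euclidean separation rates for testing convex hypotheses in $\mathbb R^d$. arXiv:1702.03760.
\end{thebibliography}

\section*{Appendix A: Proof of Lemma~\ref{lem:rate}}

We drop the arm index and write $\mu=\ms_k$.

\paragraph{Under Assumption~\ref{a1}.}
Let $u=G_*(m-X)\in[G_*(x),\frac12]$, and let $\hat D$ be the greatest convex minorant of $D(t)=P(u<t)$. Then $(2t-1)_+\le\hat D(t)\le t$, and $\hat D=0$ on $[0,G_*(x)]$. So its right derivative $f$, with $f(1)=f(1-)$, belongs to $\FF$ and has integral one.

Since $D$ is lower semicontinuous, $\hat D$ is affine near every interior point at which $\hat D<D$. For $c>0$, the right endpoint $t_c$ of the interval $\{f<c\}$ therefore satisfies $\hat D(t_c)=D(t_c)$. By right-continuity of $f$ we get $P(f(u)<c)=D(t_c)=\int f\one\{f<c\}$. Consequently $f(u)>0$ almost surely, and
\begin{equation}\label{eq:law}
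E\,\chi(f(u))=\int_{\{f>0\}}\chi(f(t))f(t)\,dt
\end{equation}
for every measurable $\chi$ for which the right side is defined.

Let $\nu^m$ have density $1/f(u)$ with respect to $\nu$, and put the remaining mass at the point $m$. By \eqref{eq:law} this mass is $\mathrm{Leb}\{f=0\}>0$. To check admissibility, fix $t\in(0,1)$ and let $c=f(t)$. Then
\[
P(u\ge t,\,f(u)=c)=P(f(u)\le c)-D(t)\le\int f\one\{f\le c\}-\hat D(t)=c\,\mathrm{Leb}\{s\ge t:f(s)=c\}.
\]
Together with \eqref{eq:law} this gives
\[
\nu^m(u\ge t)\le\mathrm{Leb}\{f>c\}+\mathrm{Leb}\{s\ge t:f(s)=c\}=1-t.
\]
Hence $\nu^m(X>m-y)\ge\nu^m(u<G_*(y))\ge G_*(y)$ for $y>0$, as required.

By \eqref{eq:law}, $\KL(\nu,\nu^m)=E\ln f(u)=\int f\ln f=\int\psi(f)$. For any $\tilde f\in\FF$, Jensen's inequality and \eqref{eq:dom} give
\[
E\ln\frac{\tilde f(u)}{f(u)}\le\ln\int\tilde f(u)\,d\nu^m\le0.
\]
So $f$ attains \eqref{eq:I1}. The choice $\tilde f=\one_{[G_*(x),1]}/(1-G_*(x))$ shows that $I(m)\ge G_*(x)$.

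Finally, if $\tilde f\in\FF$ and $a>0$, then $t\mapsto\tilde f(\min(t+a,1))/(1+2a)$ is in $\FF$. Therefore, for any law of $X$, the supremum in \eqref{eq:I1} changes by at most $\ln(1+2a)$ when $u$ changes by at most $a$. Since $G_*$ is uniformly continuous, that supremum is continuous in $m$.

\paragraph{Under Assumption~\ref{a2}.}
Let $S=1-F$, so that $S(y)=\exp(-\int_{-\infty}^yh)$ for $y<\mu$. The tangent to the concave function $S^{1/\beta}$ at $y$ vanishes at $r(y)=y+\beta/h(y)\in[\mu,\infty]$. By concavity $r$ is nonincreasing, and $r(y)\to\mu$ as $y\uparrow\mu$. Hence
\[
\lambda(y)=1+\frac{(m-r(y))_+}{r(y)-y}
\]
is nondecreasing and tends to infinity as $y\uparrow\mu$.

Put $a(y)=\beta/(m-y)$ and $y_0=\inf\{y:r(y)\le m\}<\mu$. The point $y_0$ is finite, because $h$ is integrable at $-\infty$ and $a$ is not. Let $\nu^m$ have hazard rate $h$ below $y_0$ and $a$ on $(y_0,m)$. The $1/\beta$ power of its survival function equals $S^{1/\beta}$ up to $y_0$, and then falls linearly to zero at $m$. It is concave, since $r>m$ to the left of $y_0$. So $\nu^m$ is admissible.

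On $(-\infty,\mu)$ the hazard rate of $\nu^m$ is $h/\lambda$, and $h-h/\lambda=(\lambda-1)a$. By Fubini's theorem,
\[
\KL(\nu,\nu^m)=E\Big[\ln\lambda(X)-\int_{-\infty}^X\Big(1-\frac1\lambda\Big)h\Big]=E\Big[\ln\lambda(X)-1+\frac1{\lambda(X)}\Big]=I(m).
\]
Left-continuity follows by monotone convergence.

For (b), let $y_2=\inf\{y:\lambda(y)\ge2\}$, so that $I^\eta(m)\ge\phi(2)S(y_2)$. If $y_2\le\mu-x$, then $S(y_2)\ge G_k(x)$. Otherwise $h\le2a$ on $[\mu-x,y_2)$, and
$S(y_2)\ge S(\mu-x)\big(\frac{m-y_2}{2x}\big)^{2\beta}\ge4^{-\beta}G_k(x)$. \qed

\section*{Appendix B: Proofs of Lemmas~\ref{lem:null} and \ref{lem:growth}}

\begin{proof}[Proof of Lemma~\ref{lem:null}]
Under Assumption~\ref{a1}, $\Lambda$ is clearly nondecreasing and is zero for $m\le X_{(n)}$. Continuity was shown in Appendix A for any law, including the empirical one. Under Assumption~\ref{a2}, the rewards are almost surely distinct. Each $w_i$ decreases in $m$, and $\Lambda$ is a finite, convex and nonincreasing function of $w\in(0,\infty)^{n-1}$. It vanishes when $w_1\ge n$, which holds for $m$ just above $X_{(1)}$. This proves the first claim.

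\emph{Step 1: a universal variable.} Let $E_1,E_2,\dots$ be independent standard exponentials with partial sums $W_j$, and let
\[
Q_n=\sup_{\lambda_1\ge\dots\ge\lambda_n>0}\sum_{i=1}^n\big(\ln\lambda_i-(\lambda_i-1)E_i\big).
\]
Let $\sigma_i$ be the slope on $[i-1,i]$ of the greatest convex minorant of $(j,W_j)_{0\le j\le n}$. Summation by parts gives $\sum\lambda_iE_i\ge\sum\lambda_i\sigma_i$, and $\sum E_i=\sum\sigma_i$. Maximizing each term separately, we get $Q_n\le\sum_i\xi(\sigma_i)$, where $\xi(\sigma)=\sigma-1-\ln\sigma$.

We use the following fact \cite[Theorem 1]{AP}. For a walk with i.i.d.\ continuous increments, the lengths of the faces of the minorant are distributed, as a multiset, like the cycle lengths of a uniform permutation of $n$ elements. Given the lengths, the increments over the faces are, up to ordering, independent sums of the corresponding numbers of steps. The number of cycles is a sum of independent Bernoulli variables with means $1,\frac12,\dots,\frac1n$.

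A face of length $j$ contributes a copy of $j\xi(W_j/j)$. The two Chernoff bounds for $W_j$ give $P(j\xi(W_j/j)\ge y)\le2e^{-y}$. For $0<\theta<1$ it follows that $Ee^{\theta j\xi(W_j/j)}\le1+\frac{2\theta}{1-\theta}$. With $b=3+2\ln n$,
\[
Ee^{\theta(Q_n+E_{n+1})}\le\frac1{1-\theta}\prod_{i=1}^n\Big(1+\frac{2\theta}{(1-\theta)i}\Big)\le\exp\Big(\frac{\theta b}{1-\theta}\Big).
\]
Markov's inequality with $\theta=\sqrt y/(\sqrt y+\sqrt b)$ gives
\begin{equation}\label{eq:Q}
P\big(Q_n+E_{n+1}\ge(\sqrt y+\sqrt b)^2\big)\le e^{-y}.
\end{equation}

\emph{Step 2: Assumption~\ref{a1}.} By \eqref{eq:dom}, replacing the variables $G_*(\ms_k-X_i)$ by independent uniform variables makes $\Lambda$ stochastically larger. In decreasing order these can be written as $U_i=1-W_i/W_{n+1}$. Take $f\in\FF$ with all $f(U_i)>0$, and let $\lambda_i=nf(U_i)/W_{n+1}$. This sequence is nonincreasing, and $\sum\lambda_iE_i\le n\int f\le n$. Therefore
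\[
\sum_i\ln f(U_i)=\sum_i\ln\lambda_i+n\ln\frac{W_{n+1}}n\le\sum_i\ln\lambda_i+W_{n+1}-n\le Q_n+E_{n+1},
\]
and \eqref{eq:Q} applies.

\emph{Step 3: Assumption~\ref{a2}.} By concavity, $S(y)/(\ms_k-y)^\beta$ is nondecreasing. So at $m=\ms_k$,
\[
w_i\ge i\ln\frac{S(X_{(i+1)})}{S(X_{(i)})}.
\]
The variables $S(X_{(i)})$ are uniform order statistics. By R\'enyi's representation the right sides are independent standard exponentials. Thus $\Lambda$ is stochastically smaller than $Q_{n-1}$, and \eqref{eq:Q} applies again. The case $n=1$ is trivial.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:growth}]
For $0\le y\le1/\eta$,
\begin{equation}\label{eq:ren}
(1-\eta)y+\eta-y^{1-\eta}\ge\eta(1-\eta)\eta^\eta\,\psi(y).
\end{equation}
Indeed, both sides vanish with their first derivatives at $y=1$, and the second derivatives are ordered because $y^{-\eta}\ge\eta^\eta$.

Let $\iota=(1-\eta)\eta^\eta I_k^\eta(m)$. We will find a function $L$ with
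\begin{equation}\label{eq:L}
\Lambda_{k,n}(m)\ge\sum_{i=1}^n\ln L(X_i)-\ln\frac1\eta,\qquad E\,L(X)^{-\eta}\le1-\eta\iota.
\end{equation}
Then $\exp\big(\eta\sum_{i\le n}(\iota-\ln L(X_i))\big)$ is a nonnegative supermartingale. By Ville's inequality, the variable $\sup_{n\ge0}\sum_{i\le n}(\iota-\ln L(X_i))$ exceeds $y$ with probability at most $e^{-\eta y}$, so its mean is at most $1/\eta$. Adding $\ln(1/\eta)\le1/\eta$ to it gives $R_k$.

Under Assumption~\ref{a1}, take $L(X)=f(G_*(m-X))$ with $f$ from Lemma~\ref{lem:rate}. The first part of \eqref{eq:L} is immediate. By \eqref{eq:law} and \eqref{eq:ren}, $EL^{-\eta}=\int f^{1-\eta}\le1-\eta\iota$.

Under Assumption~\ref{a2}, use the notation of Appendix A. Let $\ell=\min(\lambda,1/\eta)$ and
\[
L(y)=\ell(y)\exp\Big(-\int_{-\infty}^y(\ell-1)a\Big).
\]
Since $\ell$ is nondecreasing,
\[
\sum_{i=1}^n\int_{-\infty}^{X_i}(\ell-1)a\ge\sum_{i=1}^{n-1}i\int_{X_{(i+1)}}^{X_{(i)}}(\ell-1)a\ge\sum_{i=1}^{n-1}\big(\ell(X_{(i+1)})-1\big)w_i.
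\]
The choice $\lambda_i=\ell(X_{(i+1)})$ and the bound $\ell(X_{(1)})\le1/\eta$ give the first part of \eqref{eq:L}.

For the second part, let $\tilde h=h-\eta(\ell-1)a$ and $\tilde S(y)=\exp(-\int_{-\infty}^y\tilde h)\ge S(y)$. We have $(\ell-1)a\le(1-1/\ell)h$. So \eqref{eq:ren}, at $y=\ell$ and divided by $\ell$, gives
\[
\tilde h-\ell^{-\eta}h\ge\eta(1-\eta)\eta^\eta\phi(\ell)h\ge0.
\]
Integrating over $(-\infty,\mu)$ and using $\int\tilde h\tilde S\le1$,
\[
EL^{-\eta}=\int\ell^{-\eta}h\tilde S\le1-\eta(1-\eta)\eta^\eta\int\phi(\ell)hS=1-\eta\iota.\qedhere
\]
\end{proof}

\section*{Appendix C: Proof of Theorem~\ref{thm:price}}

It suffices to obtain each of the two factors on some instance. Let $q=A\eps^\beta$. Since $\nu_k^m(X>m-\eps_0)\ge g_0$, Pinsker's inequality gives
\begin{equation}\label{eq:pin}
I_k(m)\ge2\big(g_0-P(X_k>m-\eps_0)\big)_+^2.
\end{equation}

\paragraph{The factor $|K|$.}
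Let one uniformly chosen arm be extremal with maximum $0$. Let every other arm have the same law, with rewards capped at $-\eps$. All arms are admissible. By \eqref{eq:pin}, every $I_k(\eps/2)$ is at least of order $\eps^2$. Theorem~\ref{thm:char}(b) with $v=-\eps/2$ gives $T^*=O(1/q+|K|\eps^{-2})=O(1/q)$.

Call a reward \emph{high} if it is at least $-\eps$. Every arm gives a high reward with probability $q$. Until the special arm gives one, the run can be coupled with a run in which all arms are capped. So the first $\lfloor|K|/2\rfloor$ high rewards include one from the special arm with probability at most $\frac12$. A correct output requires such a reward. The number of high rewards therefore exceeds $|K|/2$ with probability at least $\frac12-\delta$. Its mean is $qE[T]$, so $E[T]\ge|K|/(5q)$ for some position of the special arm.

\paragraph{The logarithmic factor.}
Fix an integer $M\ge1$ with $1-\frac2{M+1}\ge\alpha$. Constants below may depend on $M$. Let arm 1 be extremal with maximum $0$, except that its top $\eps^2$ of mass is moved to $0$. Then $p_1(0)=\eps^2$, and $I_1(\eps)$ is at least of order $\eps^2$ by \eqref{eq:pin}. Let the arms other than 1 and 2 be constant at $-\eps_0$.

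\emph{Construction of arm 2.} Put
\[
d=\lfloor\log_2(g_0/q)\rfloor\asymp\ln(1/\eps),\qquad s_j=2^jq,\qquad b_j=2^{-j/2}/M.
\]
For a hypothesis $i\in\{0,1\}$ and $\theta\in\{-1,\dots,M\}^d$, the reward is $X=\eps-(u/A)^{1/\beta}$, so that $G_*(\eps-X)=u$. The variable $u$ is drawn as follows.
\begin{itemize}
\item With probability $q$, set $u=iq$. We call this the top cell.
\item With probability $s_j$, for $0\le j<d$, enter cell $j$. There set $u=s_j$ with probability $(1+\theta_jb_j)/2$, and $u=\frac32s_j$ otherwise.
\item With the remaining probability $1-s_d$, set $u=s_d$.
\end{itemize}
Thus $P(u<t)$ equals $\frac32s_j+\frac12\theta_jb_js_j$ on $(s_j,\frac32s_j]$, equals $2s_j$ on $(\frac32s_j,2s_j]$, and equals $1$ beyond $s_d$.

If $i=0$ and all $\theta_j\ge0$, then $P(u<t)\ge t$ on $(0,1]$. The arm is then admissible with maximum $\eps$. If $i=1$, the maximum is $0$, and the arm is admissible for every $\theta$. To see this, let $x>0$ and $t=A(x+\eps)^\beta$. The case $t>s_d$ is trivial. If $t\in(s_j,2s_j]$, then $\eps/(x+\eps)=(q/t)^{1/\beta}\ge2^{-(j+1)/2}\ge b_j/3$, and so
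\[
P(X>-x)=P(u<t)\ge t\Big(1-\frac{b_j}3\Big)\ge t\,\frac{x}{x+\eps}\ge Ax^\beta.
\]

\emph{Instance complexity for $i=1$.} Let $\mathcal J=\{j:\theta_j=-1\}$, $t_j=\frac32s_j$ and $B=|\mathcal J|q/M^2=\sum_{j\in\mathcal J}b_j^2s_j$. With $a=1/84$, define
\[
f(t)=1+a\sum_{j\in\mathcal J}b_j\big(t_j-\one\{t<t_j\}\big).
\]
Since $\sum_{l\ge j}b_l\le3.5\,b_j$, we have $|f-1|\le\frac12$ and $f\in\FF$. Also $E[f(u)-1]=aB/2$. For $j\le l$ in $\mathcal J$,
\[
E\big[(t_j-\one\{u<t_j\})(t_l-\one\{u<t_l\})\big]\le t_jt_l+P(u<t_j)\le3s_j,
\]
so $E(f(u)-1)^2\le21a^2B$. From $\ln(1+y)\ge y-y^2$ for $|y|\le\frac12$ we get $I_2(\eps)\ge B/336$. Call $\theta$ \emph{good} if $|\mathcal J|\ge2^{-M-1}d$. For good $\theta$, Theorem~\ref{thm:char}(b) with $v=0$ gives
\begin{equation}\label{eq:easy}
T^*=O\Big(\eps^{-2}+|K|+\frac1{dq}\Big)=O\Big(\frac1{dq}\Big).
\end{equation}

\emph{Indistinguishability.} For $0\le l\le M+1$, give the point $l-1$ the weight $2^{-M}\binom{M+1}l$. The odd values of $l$ define a probability measure $\pi_0$ on $[0,M]$. The even values define a probability measure $\pi_1$ with $\pi_1(\{-1\})=2^{-M}$. Their moments agree up to order $M$, because a finite difference of order $M+1$ annihilates polynomials of degree at most $M$. Under hypothesis $i$, draw the $\theta_j$ independently from $\pi_i$, and write $P_i$ for the resulting mixture.

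Let $\zeta=(8d)^{-2/(M+1)}$, which is at most $\frac18$ for small $\eps$, and let $n=\lfloor\zeta/q\rfloor$. We compare the first $n$ rewards of arm 2 under $P_0$ and $P_1$. Their cell labels have the same law, and the top cell occurs with probability at most $\zeta$. Given the labels, different cells are independent. If cell $j$ occurs $N_j$ times, encode its outcomes by $\omega\in\{\pm1\}^{N_j}$. Their density under $P_i$, relative to the uniform measure, is
\[
\int\prod_l(1+\theta b_j\omega_l)\,d\pi_i(\theta)=\sum_{U\subseteq\{1,\dots,N_j\}}b_j^{|U|}\Big(\int\theta^{|U|}d\pi_i\Big)\prod_{l\in U}\omega_l.
\]
The products are orthonormal, and the $r$th moments differ by at most $2M^r$. So the total variation distance in cell $j$ is at most $\big(\sum_{r>M}\binom{N_j}r(Mb_j)^{2r}\big)^{1/2}$. We have $E\binom{N_j}r\le(ns_j)^r/r!$ and $ns_jM^2b_j^2=nq\le\zeta$. By Jensen's inequality the mean distance is at most $(\sum_{r>M}\zeta^r/r!)^{1/2}\le\zeta^{(M+1)/2}$. Altogether, the two laws of the $n$ rewards are within $\zeta+d\zeta^{(M+1)/2}\le\frac14$ in total variation.

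\emph{Conclusion.} The event $\{T_2\le n,\ V\le0\}$ depends on arm 2 only through its first $n$ rewards. Under $P_0$ it is an error. Under $P_1$ we always have $V\le0$. Hence $P_1(T_2\le n)\le\delta+\frac14\le\frac5{16}$. By the law of large numbers, $\theta$ is good with $P_1$-probability at least $\frac78$ when $\eps$ is small. So there is a good $\theta$ for which $P(T_2>n)\ge\frac12$, and then $E[T]\ge\zeta/(2q)$. By \eqref{eq:easy}, the ratio $E[T]/T^*$ on this instance is at least of order $d\zeta\asymp d^{1-2/(M+1)}\ge d^\alpha$. \qed

\end{document}
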